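# Metric and Strong Regularity of Differential Generalized Equations with Continuous Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what metric regularity of a differential generalized equation means when controls and perturbations are continuous. Suppose that the set-valued part takes values in $\mathbb R^d$ and has a closed, locally connected graph of zero $(d+1)$-dimensional Hausdorff measure, and that there are as many boundary equations as states. At a solution with continuous control, we prove that metric regularity in $C^1\times C$ is equivalent to strong metric regularity, both in $C^1\times C$ and in $W^{1,\infty}\times L^\infty$. No pointwise regularity is assumed. The result covers differential variational inequalities over arbitrary closed convex sets, a class in which metric regularity does not imply strong regularity either pointwise or in $L^\infty$. If the graph is also a $d$-dimensional topological manifold, then metric regularity in $C^1\times C$ forces pointwise strong regularity, whatever the number of boundary equations.

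**Key Words.** differential variational inequality, metric regularity, strong metric regularity, boundary value problem, path lifting, optimal control.

**AMS Subject Classification:** 49J53, 49K40, 49J40, 34B15.

## 1. Introduction

We study the differential generalized equation (DGE)

$$\dot x(t)=g(x(t),u(t)),\qquad \psi(x(0),x(T))=0,\tag{1}$$

$$f(x(t),u(t))+F(u(t))\ni 0,\qquad t\in[0,T],\tag{2}$$

with state $x(t)\in\mathbb R^m$ and control $u(t)\in\mathbb R^n$. The functions $g,\psi,f$ are continuously differentiable, with values in $\mathbb R^m,\mathbb R^k,\mathbb R^d$, and $F:\mathbb R^n\rightrightarrows\mathbb R^d$ has a closed graph $\Gamma$. The model is due to Cibulka, Dontchev, Krastanov and Veliov [2]. When $F$ is the normal cone mapping $N_U$ of a closed convex set, it is a differential variational inequality [16].

Fix a solution $(\bar x,\bar u)\in C^1\times C$ and put

$$M(x,u)=\big(\dot x-g(x,u),\ \psi(x(0),x(T)),\ f(x,u)+F(u)\big).$$

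We write $M_C$ for this mapping from $C^1\times C$ to $C\times\mathbb R^k\times C$, and $M_\infty$ for its version from $W^{1,\infty}\times L^\infty$ to $L^\infty\times\mathbb R^k\times L^\infty$. Here $F(u)$ is the set of continuous, respectively essentially bounded, selections of $t\mapsto F(u(t))$. The last component of $M_C$ is denoted by $Q:C^1\times C\rightrightarrows C$.

The Euclidean, supremum and $L^1$ norms are $\|\cdot\|$, $\|\cdot\|_C$ and $\|\cdot\|_1$. Products of function spaces carry the maximum norm. The closed ball with center $w$ and radius $r$ is $\mathbb B_r(w)$, and $\mathbb B_r=\mathbb B_r(0)$.

A mapping $\mathcal F$ with closed graph between Banach spaces, with $\bar y\in\mathcal F(\bar \xi)$, is *metrically regular* at $\bar\xi$ for $\bar y$ if $d(\xi,\mathcal F^{-1}(y))\le\kappa\, d(y,\mathcal F(\xi))$ for some $\kappa$ and all $(\xi,y)$ near $(\bar\xi,\bar y)$. It is *strongly metrically regular* there if $\mathcal F^{-1}$ has a single-valued Lipschitz localization around $\bar y$ for $\bar\xi$. Regularity of $M_C$, $M_\infty$ and $Q$ is always meant at $(\bar x,\bar u)$ for $0$. We use the theorems of Lyusternik–Graves and Robinson in the following form; see [2, Theorems 1 and 3] and [8].

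**Theorem 1.** *Let $h$ be continuously Fréchet differentiable and let $\mathcal F$ have a closed graph. Then $h+\mathcal F$ is (strongly) metrically regular at $\bar\xi$ for $\bar y$ if and only if $h(\bar\xi)+Dh(\bar\xi)(\cdot-\bar\xi)+\mathcal F$ is.*

The main hypothesis in [2], condition (25) there, reads as follows for a continuous control:

**(P)** For every $t\in[0,T]$, the mapping $f(\bar x(t),\cdot)+F$ is strongly metrically regular at $\bar u(t)$ for $0$.

For initial value problems with $C^2$ data, (P) implies strong metric regularity of both $M_\infty$ and $M_C$ [2, Theorem 17]. Metric regularity, however, is examined in [2] only for $M_\infty$. We ask about the remaining case: *when is $M_C$ metrically regular?*

In finite dimensions, the two regularity properties coincide for variational inequalities over polyhedra, by a theorem of Dontchev and Rockafellar [7]. Ma and Sun [11] extended this to $C^2$-cone reducible sets, and showed that it fails for a convex semialgebraic set in $\mathbb R^3$. Ouyang and Milzarek [15] identified the topological obstruction for definable prox-regular subdifferentials. We show that with continuous controls the obstruction disappears. Our only assumption on $F$ is:

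**(H)** $\Gamma$ is closed and locally connected, and its Hausdorff measure $\mathcal H^{d+1}(\Gamma)$ is zero.

This holds for every maximal monotone mapping, and for the limiting normal cone mapping of every closed semialgebraic set.

Our main result is Theorem 12 in Section 3. It says that under (H) and with $k=m$, metric regularity of $M_C$, strong metric regularity of $M_C$, and strong metric regularity of $M_\infty$ are equivalent, and imply (P). The difficulty is that the state may compensate for a singularity of (2). Section 2 shows that, locally in time, this compensation amounts to a constant drift. It also proves that, when $\Gamma$ is a $d$-manifold satisfying (H), metric regularity of $M_C$ implies (P) for every $k$. Section 4 treats variational inequalities and optimal control, and Section 5 tests the assumptions on examples.

## 2. Pointwise consequences of metric regularity

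Points of $\Gamma$ are written $w=(u,v)$. A *path* is a continuous map $[0,T]\to\Gamma$, and a *curve* is a continuous map $[0,1]\to\Gamma$. The reference path is $\bar w=(\bar u,-f(\bar x,\bar u))$, and $\Gamma_t(r)=\Gamma\cap\mathbb B_r(\bar w(t))$. With derivatives evaluated along the reference solution, put

$$A=D_xg,\quad B=[\,D_ug\ \ 0\,],\quad H=D_xf,\quad P=[\,D_uf\ \ I\,],\quad \Lambda z=D\psi\,(z(0),z(T)),$$

$$\mathcal L(z,\omega)=(\dot z-Az-B\omega,\ \Lambda z,\ Hz+P\omega),\qquad \pi_t(w)=P(t)(w-\bar w(t)).$$

The linearization of $M$ sends $(z,u)$ to the set of all $\mathcal L(z,w-\bar w)$ with $w=(u,v)$ and $v\in F(u)$.

By Theorem 1, (P) means that each $\pi_t|_\Gamma$ has a Lipschitz local inverse around $0$ for $\bar w(t)$. This is equivalent to its uniform version:

**(U)** There are $\alpha,\beta,\ell>0$ with $\ell\beta<\alpha$ such that, for all $t$ and $y\in\mathbb B_\beta$, the equation $\pi_t(w)=y$ has exactly one solution $\varphi_t(y)$ in $\Gamma_t(\alpha)$, and $\varphi_t$ is $\ell$-Lipschitz.

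Indeed, for $t$ near $\tau$ the map $\pi_t\circ\varphi_\tau$ is close to the identity in Lipschitz norm, so the contraction principle and compactness of $[0,T]$ apply; compare [2, Theorem 11] and [3]. Under (U), uniqueness and closedness of $\Gamma$ make $(t,y)\mapsto\varphi_t(y)$ continuous.

**Lemma 2.** *If $M_C$ is metrically regular, then there are $\kappa,\rho>0$ with the following property:*

**(R)** *For every path $w$ with $\|w-\bar w\|_C\le\rho$ and every $q\in C\times\mathbb R^k\times C$ with $\|q\|\le\rho$, there is $(z,\omega)\in C^1\times C$ such that $w+\omega$ is a path, $\mathcal L(z,\omega)=q$, and $\|(z,\omega)\|\le\kappa\|q\|$.*

*If $M_C$ or $Q$ is metrically regular, then the weaker property* **(R$_0$)** *holds, in which $q=(0,0,y)$ and only the last equation $Hz+P\omega=y$ is required.*

*Proof.* Let $w=(u,v)$. The linearization is metrically regular, and its value at $(0,u)$ contains $q_0=\mathcal L(0,w-\bar w)$. For small $\rho$, the point $q_0+q$ therefore has a preimage $(z,u')$ within a constant times $\|q\|$ of $(0,u)$. If $y$ is the last component of $q$, the corresponding selection is $v'=v+y-Hz-D_uf\,(u'-u)$. Take $\omega=(u'-u,v'-v)$. The argument for $Q$ is the same. ∎

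In Lemmas 4–6 we assume (H) and (R$_0$). Two devices will be used repeatedly.

*Insertion.* A complete, locally connected metric space is locally path connected [10, §50]. Since $\bar w([0,T])$ is compact, for every $\rho'>0$ there is $a'>0$ such that

$$\text{for all }t,\text{ each point of }\Gamma_t(a')\text{ is joined to }\bar w(t)\text{ by a curve in }\Gamma_t(\rho').\tag{3}$$

Fix $a\le\rho/2$ that serves as $a'$ for $\rho'=\rho/2$. Fix $h_0>0$ such that $\|\bar w(t)-\bar w(t')\|\le\rho/2$ when $|t-t'|\le h_0$.

Let $\gamma$ be a curve in $\Gamma_t(a)$, let $I\subset[t-h_0,t+h_0]\cap[0,T]$ be an interval, and let $J$ be a closed interval in its interior. We can redefine $\bar w$ inside $I$ so that it runs through $\gamma$ on $J$. To do so, travel along $\bar w$ to $\bar w(t)$, then to $\gamma(0)$ using (3), then through $\gamma$, and return in the same way. The resulting path is within $\rho$ of $\bar w$. Such insertions can be made simultaneously on finitely many nonoverlapping intervals $I$.

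*Freezing.* There is a function $\mu(h)$, tending to $0$ with $h$, with the following property. If $Hz+P\omega=y$, $\|(z,\omega)\|\le\kappa r$ in $C^1\times C$, and $|t-t'|\le h$, then

$$\|(P(t)-P(t'))\omega(t')\|\le\mu(h)r,\qquad \|P(t)\omega(t')+H(t)z(t)-y(t')\|\le\mu(h)r.\tag{4}$$

This follows from uniform continuity of $P$ and $H$ and the bound on $\dot z$.

**Definition 3.** A vector $\lambda\in\mathbb R^d$ is a *drift* at $t$ if the following holds. For every curve $\gamma$ and $s>0$ with $\|\gamma-\bar w(t)\|_C+\kappa s<a$, every continuous $c:[0,1]\to\mathbb B_1(\lambda)$, and every $\varepsilon>0$, there is a curve $\gamma'$ with

$$\|\gamma'-\gamma\|_C\le\kappa s,\qquad \|P(t)(\gamma'-\gamma)-sc\|_C\le\varepsilon.\tag{5}$$

The vector $\lambda$ is *$(\eta,r)$-good* at $t$ if (5) can be achieved with $s=r$ and $\varepsilon=\eta r$ for every curve $\gamma$ in $\Gamma_t(a)$ and every such $c$.

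**Lemma 4.** (a) *If $\lambda_i$ is $(\eta_i,r_i)$-good at $t$, with $\eta_i,r_i\to0$ and $\lambda_i\to\lambda$, then $\lambda$ is a drift at $t$.*

(b) *At every $t$ there is a drift with $\|\lambda\|\le\nu:=\kappa\|H\|_C$.*

*Proof.* (a) Given $\gamma,s,c$, apply goodness $\lfloor s/r_i\rfloor$ times in succession with the function $c-\lambda+\lambda_i$. All the curves stay in $\Gamma_t(a)$, and the total displacement is at most $\kappa s$. The error in (5) is at most $s\eta_i+s\|\lambda_i-\lambda\|+r_i(1+\|\lambda\|)$, which tends to $0$.

(b) Fix $\eta>0$, $r\in(0,\rho]$, and a finite $\eta/2$-net $\{\lambda_j\}$ in $\mathbb B_\nu$. Suppose that no $\lambda_j$ is $(\eta,r)$-good, and let $(\gamma_j,c_j)$ witness this. Choose $h\le h_0$ with $\mu(h)\le\eta/2$. Insert all the curves $\gamma_j$ on disjoint intervals $J_j$ within distance $h$ of $t$, obtaining a path $w$. Take a continuous $y:[0,T]\to\mathbb B_r$ that equals $r(c_j-\lambda_j)$ on $J_j$, parametrized in the same way as $\gamma_j$.

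Let $(z,\omega)$ be given by (R$_0$). Some $j$ satisfies $\|H(t)z(t)+r\lambda_j\|\le\eta r/2$. By (4), $\|P(t)\omega-rc_j\|\le\eta r$ on $J_j$. The restriction of $w+\omega$ to $J_j$ then contradicts the choice of $(\gamma_j,c_j)$.

Hence $\mathbb B_\nu$ contains an $(\eta,r)$-good vector. Let $\eta,r\to0$ and use compactness and (a). ∎

Now fix $t$ and a drift $\lambda$ at $t$, and write $\pi=\pi_t$. Eilenberg's inequality [12, Theorem 7.7] gives

$$\int^*_{\mathbb R^d}\mathcal H^1(\Gamma\cap\pi^{-1}(y))\,dy\le\mathrm{const}\cdot\mathcal H^{d+1}(\Gamma)=0.$$

So the set $Y$ of those $y$ for which $\Gamma\cap\pi^{-1}(y)$ is totally disconnected has full measure. Put $s_0=a/(4\kappa)$ and define the open convex sets

$$\Omega=\bigcup_{0<s<s_0}\operatorname{int}\mathbb B_s(s\lambda),\qquad \Omega'=\bigcup_{0<s<s_0}\operatorname{int}\mathbb B_{s/2}(s\lambda).$$

Let $w\in\Gamma_t(a/2)$ and $y=\pi(w)+sc$, where $0<s<s_0$ and $\|c-\lambda\|<1$. A *ray* from $w$ to $y$ of duration $s$ is a $\kappa$-Lipschitz map $\zeta:[0,s]\to\Gamma$ with $\zeta(0)=w$ and $\pi(\zeta(s'))=\pi(w)+s'c$.

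Rays exist. Indeed, (5) for constant curves, with $\varepsilon\to0$, lets us move the image of a point by exactly $sc/N$ while moving the point by at most $\kappa s/N$. Repeat this $N$ times, interpolate linearly, and let $N\to\infty$ using the Arzelà–Ascoli theorem.

**Lemma 5.** *Let $y\in Y$, and let $\gamma$ be a curve in $\Gamma_t(a/2)$ with $y-\pi(\gamma(\theta))\in\Omega$ for all $\theta$. Then any ray from $\gamma(0)$ to $y$ and any ray from $\gamma(1)$ to $y$ have the same endpoint.*

*Proof.* The set of pairs $(\theta,s)$ with $0<s<s_0$ and $\|y-\pi(\gamma(\theta))-s\lambda\|<s$ is relatively open and has a nonempty convex section for each $\theta$. A partition of unity gives a continuous selection $s(\theta)$ whose end values are the durations of the two rays.

Concatenate the first ray reversed, $\gamma$, and the second ray. On the rays, let $s$ be the remaining duration. We obtain a curve $\gamma_0$ joining the two endpoints, with $\|\gamma_0-\bar w(t)\|_C<3a/4$, and continuous functions $s:[0,1]\to[0,s_0)$ and $c:[0,1]\to\mathbb B_1(\lambda)$ such that

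$$\pi(\gamma_0(\theta))+s(\theta)c(\theta)=y,\qquad s(0)=s(1)=0.$$

Apply (5) $N$ times, with step $s_0/N$ and error $N^{-2}$. This gives curves $\gamma_1,\dots,\gamma_N$ in $\Gamma_t(a)$ with

$$\|\gamma_i-\gamma_{i-1}\|_C\le\kappa s_0/N,\qquad \|\pi\circ\gamma_i-\pi\circ\gamma_0-(is_0/N)c\|_C\le1/N.$$

Let $i(\theta)=\lfloor Ns(\theta)/s_0\rfloor$. The images under $\pi$ of the points $\gamma_{i(\theta)}(\theta)$ are within $O(1/N)$ of $y$. Along a sufficiently fine partition of $[0,1]$, consecutive indices $i(\theta)$ differ by at most one. These points therefore form a chain from $\gamma_0(0)$ to $\gamma_0(1)$ with steps $O(1/N)$.

Suppose the endpoints differ. Then the compact, totally disconnected set $K=\Gamma_t(a)\cap\pi^{-1}(y)$ splits into two disjoint compact sets, each containing one of them. By compactness of $\Gamma_t(a)$, the chains lie in any prescribed neighborhood of $K$ for large $N$. They cannot cross the gap between the two sets, a contradiction. ∎

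Applying Lemma 5 to constant curves, we may define $\chi_w(y)$, for $w\in\Gamma_t(a/2)$ and $y\in Y\cap(\pi(w)+\Omega)$, as the common endpoint of all rays from $w$ to $y$. Then $\pi(\chi_w(y))=y$, and

$$\|\chi_w(y)-w\|\le\kappa s\quad\text{whenever}\quad\|y-\pi(w)-s\lambda\|<s<s_0.\tag{6}$$

**Lemma 6.** *For $w\in\Gamma_t(a/4)$, the restriction of $\chi_w$ to $Y\cap(\pi(w)+\Omega')$ extends to a $4\kappa$-Lipschitz map $\hat\chi_w:\pi(w)+\operatorname{cl}\Omega'\to\Gamma$. It satisfies $\pi\circ\hat\chi_w=\mathrm{id}$ and $\hat\chi_w(\pi(w))=w$.*

*Proof.* Take distinct points $y=\pi(w)+sc$ and $y'=\pi(w)+s'c'$ of $Y$, with $0<s'\le s<s_0$ and $c,c'\in\operatorname{int}\mathbb B_{1/2}(\lambda)$. Put $\Delta=\|y-y'\|$. If $s\le2\Delta$, then (6) gives $\|\chi_w(y)-\chi_w(y')\|\le4\kappa\Delta$.

Otherwise, let $\zeta$ be a ray from $w$ to $y$ of duration $s$, and put $w'=\zeta(s-2\Delta)$. For $0\le\theta\le s-2\Delta$,

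$$\|y'-\pi(\zeta(\theta))-(s-\theta)\lambda\|<\tfrac12(s-\theta)+\Delta\le s-\theta.$$

Lemma 5 gives $\chi_w(y')=\chi_{w'}(y')$. By (6) this point is within $2\kappa\Delta$ of $w'$, and so is $\chi_w(y)=\zeta(s)$. This proves the Lipschitz estimate. The remaining assertions follow from density of $Y$, closedness of $\Gamma$, and (6). ∎

**Theorem 7.** *Suppose that $\Gamma$ satisfies* (H) *and is a $d$-dimensional topological manifold without boundary. Then $Q$ is metrically regular if and only if* (P) *holds. Moreover, for any $g$, $\psi$ and $k\ge0$, metric regularity of $M_C$ implies* (P).

*Proof.* Assume (R$_0$), fix $t$, and take a drift $\lambda$ from Lemma 4. Let $V\subset\Gamma_t(a/4)$ be a relatively open, path connected neighborhood of $\bar w(t)$ on which $\|\pi\|<s_0/8$. Choose $y_*\in Y$ with $\|y_*-s_0\lambda/2\|<s_0/8$. Then $y_*\in\pi(w)+\Omega'$ for all $w\in V$, and by Lemma 5 the point $\hat\chi_w(y_*)$ does not depend on $w\in V$.

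Let $w,w'\in V$ satisfy $\pi(w)=\pi(w')$. The maps $\hat\chi_w$ and $\hat\chi_{w'}$ are continuous injections of the connected open set $O=\pi(w)+\Omega'$ into $\Gamma$. By invariance of domain, their images are open. Both maps are right inverses of $\pi$, so the subset of $O$ on which they agree is $O\cap\hat\chi_w^{-1}(\hat\chi_{w'}(O))$. This set is open, is closed in $O$, and contains $y_*$. Hence the maps agree on $O$, and by continuity at $\pi(w)$. Thus $w=w'$.

So $\pi|_V$ is injective, and invariance of domain makes it a homeomorphism onto a neighborhood of $0$. For small $s>0$, let $w=(\pi|_V)^{-1}(-s\lambda)$. Then $0\in\pi(w)+\Omega'$ and $\hat\chi_w(0)\in V$. Therefore $(\pi|_V)^{-1}$ agrees near $0$ with the Lipschitz map $\hat\chi_w$. This proves (P), and Lemma 2 gives both necessity statements.

Conversely, assume (P), hence (U). For a path $w$ near $\bar w$ and a small $y\in C$, the path $t\mapsto\varphi_t(\pi_t(w(t))+y(t))$ is within $\ell\|y\|_C$ of $w$ and changes the value of the linearization of $Q$ by $y$. So the linearization is open at a linear rate, which is equivalent to metric regularity [8]. Theorem 1 finishes the proof. ∎

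Lemma 5 is modeled on the monodromy argument for covering spaces. Here, however, lifts are approximate, need not be unique, and are available only in a cone of directions. The relevance of connectedness of fibers to continuous selection goes back to Michael [13]. It is also known that an open map need not induce an open map of spaces of continuous functions; see [1] for the case of multiplication.

## 3. Strong metric regularity

In Lemmas 8–11 we assume (H), (R) and $k=m$, and we put $\ell=4\kappa$. The first aim is to show that the boundary equations leave the state no freedom to produce a drift.

For a measurable $(n+d)\times d$ matrix function $S$ and $z\in C$, let

$$D_S(z)=\max_{t\in[0,T]}\Big\|z(t)-z(0)-\int_0^t(A-BSH)z\,d\tau\Big\|.$$

Observe that

$$\dot z=Az+B\omega\quad\Longrightarrow\quad D_S(z)\le\|B\|_C\,\|\omega+SHz\|_1.\tag{7}$$

The next lemma is where $k=m$ is used.

**Lemma 8.** *There are $\eta_0,C_0>0$ with the following property. Suppose that $\|S\|_\infty\le\ell$, and that for every unit vector $b\in\mathbb R^m$ some $z$ satisfies $\Lambda z=b$, $\|z\|_C\le\kappa$ and $D_S(z)\le\eta_0$. Then*

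$$\|z\|_C\le C_0\big(D_S(z)+\|\Lambda z\|\big)\quad\text{for all }z\in C.\tag{8}$$

*Proof.* Let $\Phi$ be the fundamental matrix of $A-BSH$ with $\Phi(0)=I$, and define the matrix $\Xi$ by $\Xi\xi=\Lambda(\Phi\xi)$. Grönwall's lemma gives a constant $K$, independent of $S$, such that

$$\|\Phi\|_C\le K,\qquad\|z-\Phi z(0)\|_C\le KD_S(z),\qquad\|\Lambda z-\Xi z(0)\|\le KD_S(z).$$

Take $\eta_0=1/(2K)$. For a unit vector $b$ and the corresponding $z$, we get $\frac12\le\langle b,\Xi z(0)\rangle\le\kappa\|\Xi^{\top}b\|$. Since $\Xi$ is square, it is invertible with $\|\Xi^{-1}\|\le2\kappa$. For arbitrary $z$ this yields $\|z(0)\|\le2\kappa(\|\Lambda z\|+KD_S(z))$, and (8) follows. ∎

To apply Lemma 8 we need a linear model of $\Gamma$, although (H) provides no tangent planes. The substitute is a curve that steers all nearby lifts onto a single Lipschitz sheet.

**Lemma 9.** *Let $C_1=\kappa(5+4\nu)$. For every $t$ there are a curve $\zeta$ in $\Gamma_t(a)$ and a matrix $S$ with $\|S\|\le\ell$ such that, for each $\eta>0$, the following holds with some $\delta>0$. If $\vartheta:[0,1]\to[0,1]$ and $\omega:[0,1]\to\mathbb B_\delta$ are continuous, $\vartheta(0)=0$, $\vartheta(1)=1$, and $\zeta\circ\vartheta+\omega$ is a curve, then*

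$$\|\omega(1)-SP(t)\omega(1)\|\le C_1\max_\theta\|P(t)(\omega(\theta)-\omega(1))\|+\eta\|\omega(1)\|.\tag{9}$$

*Proof.* Take a drift $\lambda$ at $t$ with $\|\lambda\|\le\nu$, and put $\chi=\hat\chi_{\bar w(t)}$. By Rademacher's theorem, $\chi$ is differentiable at some $y_*\in Y\cap\Omega'$. Write $y_*=s_*c_*$ with $0<s_*<s_0$ and $\|c_*-\lambda\|<1/2$. Let $S=D\chi(y_*)$. Let $\zeta$ be a ray from $\bar w(t)$ to $y_*$ of duration $s_*$, rescaled to $[0,1]$, so that $\zeta(1)=\chi(y_*)$.

Put $\gamma=\zeta\circ\vartheta+\omega$, and let $\varepsilon=O(\delta)$ be the maximum in (9). For $\varepsilon'\in(\varepsilon,\varepsilon+\delta)$, choose $y\in Y$ with

$$\|y-\pi(\gamma(1))-\varepsilon'\lambda\|<\varepsilon'-\varepsilon.$$

With $s(\theta)=(1-\vartheta(\theta))s_*+\varepsilon'$, we have

$$\|y-\pi(\gamma(\theta))-s(\theta)\lambda\|<(\varepsilon'-\varepsilon)+\tfrac12(1-\vartheta(\theta))s_*+\varepsilon\le s(\theta).$$

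For small $\delta$, we have $s(\theta)<s_0$ and $\gamma$ lies in $\Gamma_t(a/2)$. Lemma 5 then gives $\chi_{\gamma(1)}(y)=\chi_{\gamma(0)}(y)$.

Next, $\|y-y_*\|=O(\delta)$ and $\|\gamma(0)-\bar w(t)\|\le\delta$. By (3), for small $\delta$ a curve in $\Gamma_t(a/2)$ joins $\gamma(0)$ to $\bar w(t)$ with $y-\pi\in\Omega'$ along it. Lemma 5 now gives $\chi_{\gamma(0)}(y)=\chi(y)$. Hence $\|\gamma(1)-\chi(y)\|\le\kappa\varepsilon'$ by (6), and Lemma 6 yields

$$\|\gamma(1)-\chi(\pi(\gamma(1)))\|\le\kappa\varepsilon'+4\kappa(1+\nu)\varepsilon'=C_1\varepsilon'.$$

Let $\varepsilon'\downarrow\varepsilon$. Since $\gamma(1)=\chi(y_*)+\omega(1)$ and $\pi(\gamma(1))=y_*+P(t)\omega(1)$, differentiability of $\chi$ at $y_*$ gives (9). ∎

**Lemma 10.** *The zero vector is a drift at every time, and* (U) *holds with $\ell=4\kappa$ and some $\alpha\le a$.*

*Proof.* Fix $\tau\in[0,T]$. Divide $[0,T]$ into intervals $I_j=[t_j,t_{j+1}]$ of equal length $h<\min\{h_0,1\}$, and choose $j_0$ with $\tau\in I_{j_0}$. Let $\zeta_j,S_j,\delta_j$ be given by Lemma 9 for $t=t_j$ and $\eta=h$. Put $S=S_j$ on $I_j$. Let $0<r\le\rho$ satisfy $\kappa r\le\min_j\delta_j$.

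Given a curve $\gamma$ in $\Gamma_\tau(a)$, we build a path $w$. On $I_{j_0}$, insert $\gamma$ on a subinterval $J$. On every other $I_j$, insert $\zeta_j$, parametrized so that after reaching $\zeta_j(1)$ the path rests there for time $h-h^2$.

Consider a pair $(z,\omega)$ given by (R) for $w$ and $q=(0,b,y)$, where $\|q\|\le r$ and $y$ vanishes on all $I_j$ with $j\ne j_0$. On each of these intervals, (4) bounds the oscillation of $P(t_j)\omega$ by $2\mu(h)r$. For a resting time $t\in I_j$, apply Lemma 9 between the start of $\zeta_j$ and $t$. Using $P(t)\omega(t)=-H(t)z(t)$ and (4), we obtain

$$\|\omega(t)+S_jH(t)z(t)\|\le\big((2C_1+\ell)\mu(h)+\kappa h\big)r.$$

The remaining times have measure at most $(1+T)h$, and there $\|\omega+SHz\|\le\kappa(1+\ell\|H\|_C)r$. By (7),

$$D_S(z)\le\eta(h)r,\tag{10}$$

where $\eta(h)\to0$ as $h\to0$, independently of $\gamma$, $q$ and $r$.

Take $h$ with $\eta(h)\le\eta_0$. First use (10) with $y=0$ and $\|b\|=r$. After division by $r$, this verifies the hypothesis of Lemma 8, so (8) holds for $S$.

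Next, given a continuous $c:[0,1]\to\mathbb B_1$, take $b=0$ and $y$ equal to $rc$ on $J$. Then (8) and (10) give $\|z\|_C\le C_0\eta(h)r$. By (4),

$$\|P(\tau)\omega-rc\|\le\big(\mu(h)+C_0\|H\|_C\,\eta(h)\big)r\quad\text{on }J.$$

The admissible values of $r$ do not depend on $\gamma$ or $c$. Letting $h,r\to0$, Lemma 4(a) shows that $0$ is a drift at $\tau$.

For $\lambda=0$, we have $\Omega'=\operatorname{int}\mathbb B_{s_0/2}$. By (3), there is $\alpha\le a/4$, independent of $t$, such that each $w\in\Gamma_t(\alpha)$ is joined to $\bar w(t)$ by a curve in $\Gamma_t(a/4)$ on which $\|\pi_t\|<s_0/4$. Lemma 5 gives $\hat\chi_w(y)=\hat\chi_{\bar w(t)}(y)$ for $y\in Y$ with $\|y\|<s_0/4$. Letting $y\to\pi_t(w)$, we get $w=\hat\chi_{\bar w(t)}(\pi_t(w))$. Thus (U) holds with $\varphi_t=\hat\chi_{\bar w(t)}$ and any $\beta<\min\{s_0/4,\alpha/\ell\}$. ∎

Property (U) reduces the DGE to a boundary value problem with a Lipschitz right-hand side. It remains to exclude multiple solutions of that problem. Put $\alpha'=\min\{\alpha,\beta/(2\|P\|_C)\}$.

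**Lemma 11.** *There is $C_2$ with the following property. Let $w_1,w_2:[0,T]\to\Gamma$ be measurable with $\|w_i-\bar w\|_\infty\le\alpha'$, and let $\omega=w_1-w_2$. Then, for every $z\in C$,*

$$\|z\|_C\le C_2\Big(\Big\|z-z(0)-\int_0^{\cdot}(Az+B\omega)\Big\|_C+\|\Lambda z\|+\|Hz+P\omega\|_1\Big).\tag{11}$$

*Proof.* Use a uniform partition as above, with $h\le h_0$ and $\|B\|_C\,\ell T\mu(h)\le\eta_0/2$. Let $\mathcal S_j$ be the set of Jacobians of $\varphi_{t_j}$ at its points of differentiability in $\operatorname{int}\mathbb B_\beta$.

We first prove (8) for every step function $S$ whose values on $I_j$ belong to $\mathcal S_j$. Suppose $S=D\varphi_{t_j}(y)$ on an interval $I\subset I_j$, and let $\sigma=\varphi_{t_j}(y)$. By (U), $\Gamma$ coincides near $\sigma$ with the range of $\varphi_{t_j}$. Hence

$$\sigma+\xi\in\Gamma\quad\Longrightarrow\quad\xi=SP(t_j)\xi+o(\|\xi\|).$$

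Insert the constant curve $\sigma$ on a subinterval of each such $I$. Apply (R) with $q=(0,rb,0)$ and $\|b\|=1$, obtaining $(\tilde z,\tilde\omega)$. By (4), $\|\tilde\omega+SH\tilde z\|\le\ell\mu(h)r+o(r)$ on these subintervals. If they have nearly full measure and $r$ is small, (7) gives $D_S(\tilde z/r)\le\eta_0$. Lemma 8 yields (8).

For fixed $z$, the quantity $D_S(z)$ is continuous along bounded weak$^*$ convergent sequences of functions $S$. Rapid switching among finitely many matrices converges weak$^*$ to any prescribed convex combination of them. Since $C_0$ does not depend on $S$, inequality (8) remains true when $S$ equals a matrix $S_j\in\operatorname{cl}\operatorname{co}\mathcal S_j$ on each $I_j$.

Now write $w_i(t)=\varphi_t(y_i(t))$ with $y_i(t)\in\mathbb B_{\beta/2}$, so that $y_1-y_2=P\omega$. Assume first that $y_1$ and $y_2$ are continuous; then so is $\omega$. The mean value theorem for Lipschitz maps [4, Proposition 2.6.5] gives $S_j\in\operatorname{cl}\operatorname{co}\mathcal S_j$ with $\omega(t_j)=S_jP(t_j)\omega(t_j)$. For this choice, $\|\omega-SP\omega\|_\infty\to0$ as $h\to0$. Moreover,

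$$D_S(z)\le\Big\|z-z(0)-\int_0^\cdot(Az+B\omega)\Big\|_C+\|B\|_C\big(\|\omega-SP\omega\|_1+\ell\|Hz+P\omega\|_1\big).$$

Substituting in (8) and letting $h\to0$ proves (11). In general, approximate $y_i$ almost everywhere by continuous functions with values in $\mathbb B_{\beta/2}$ and use dominated convergence. ∎

**Theorem 12.** *Suppose that* (H) *holds, $k=m$, and $(\bar x,\bar u)\in C^1\times C$ solves* (1)–(2). *Then the following are equivalent:*

(i) *$M_C$ is metrically regular;*

(ii) *$M_C$ is strongly metrically regular;*

(iii) *$M_\infty$ is strongly metrically regular.*

*In this case* (P) *holds and $\bar u$ is Lipschitz continuous.*

*Proof.* By Theorem 1 we may work with the linearizations. Clearly (ii) implies (i).

*(i) implies (iii).* Lemma 2 gives (R), so Lemmas 10 and 11 apply. Suppose that $\mathcal L(z_i,w_i-\bar w)=q_i$ for $i=1,2$, with $w_i$ as in Lemma 11. Put $z=z_1-z_2$ and $\omega=w_1-w_2$. Inequality (11) bounds $\|z\|_C$ by a constant times $\|q_1-q_2\|$. By (U), $\|\omega(t)\|\le\ell\|P(t)\omega(t)\|$, which gives a bound of the same kind for $\|\omega\|_\infty$. The differential equation then gives one for $\|\dot z\|_\infty$. So solutions near the reference point are unique and depend Lipschitz continuously on $q$.

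For existence, approximate a small $q\in L^\infty\times\mathbb R^m\times L^\infty$ almost everywhere by continuous $q_i$ with $\|q_i\|\le\|q\|$. Let $y_i$ be the last component of $q_i$. Property (R) at $\bar w$ gives solutions $(z_i,\omega_i)$ of norm at most $\kappa\|q\|$. Along a subsequence, $z_i\to z$ uniformly. Then

$$\bar w(t)+\omega_i(t)=\varphi_t\big(y_i(t)-H(t)z_i(t)\big)$$

converges almost everywhere. Passing to the limit in the integrated equation gives a solution for $q$ of norm at most $\kappa\|q\|$.

*(iii) implies (ii).* There are $\varepsilon,L>0$ such that

$$\|w_1-w_2\|_\infty\le L\|\mathcal L(z_1-z_2,w_1-w_2)\|$$

whenever $w_i$ takes values in $\Gamma$ and $\|(z_i,w_i-\bar w)\|\le\varepsilon$ in $W^{1,\infty}\times L^\infty$. Choose $\alpha>0$ with $(1+\|B\|_C)\alpha<\varepsilon$.

Fix $\tau$ and $\sigma_1,\sigma_2\in\Gamma_\tau(\alpha)$. Let $w_i$ equal $\sigma_i$ on a short interval containing $\tau$, and $\bar w$ elsewhere. Let $z_i$ solve $\dot z_i=Az_i+B(w_i-\bar w)$ with $z_i(0)=0$. As the interval shrinks, $z_i\to0$ uniformly, and the last inequality becomes

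$$\|\sigma_1-\sigma_2\|\le L\|P(\tau)(\sigma_1-\sigma_2)\|.$$

Thus $\pi_\tau$ is injective on $\Gamma_\tau(\alpha)$.

Let $(z,w)$ be the local solution for a small continuous $q$ with last component $y$. On a set of full measure, $w(t)\in\Gamma_t(\alpha)$ and $\pi_t(w(t))=(y-Hz)(t)$. As $t\to\tau$ within this set, every cluster point $\sigma$ of $w(t)$ lies in $\Gamma_\tau(\alpha)$ and satisfies $\pi_\tau(\sigma)=(y-Hz)(\tau)$. There is only one such point. Hence $w$ has a continuous representative with values in $\Gamma$, and $z\in C^1$. The Lipschitz localization of the inverse therefore restricts to one in the spaces of continuous functions.

Finally, (i) implies (U), hence (P), by Lemma 10. For nearby $t$ and $t'$, (U) and the definition of $\bar w$ give, uniformly in $t$,

$$\|\bar u(t')-\bar u(t)\|\le\ell\|\pi_t(\bar w(t'))\|\le O(|t'-t|)+o(\|\bar u(t')-\bar u(t)\|).$$

So $\bar u$ is Lipschitz continuous. ∎

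The rapid switching in Lemma 11 is the classical relaxation technique of control theory [17]. The passage from (P) to Lipschitz continuity of a continuous control is due to [2, Theorem 15].

## 4. Variational inequalities and optimal control

For initial value problems, the sufficient condition for strong regularity found in [2] is already necessary for metric regularity with continuous controls.

**Corollary 13.** *Let* (H) *hold, let $f$ and $g$ be of class $C^2$, and let $\psi=x_0-x(0)$. Then $M_C$ is metrically regular if and only if* (P) *holds.*

*Proof.* Necessity follows from Theorem 12, and sufficiency from [2, Theorem 17]. ∎

**Corollary 14.** *Let $d=n$ and $k=m$. The conclusions of Theorem 12 hold in each of the following cases:*

(a) *$F$ is maximal monotone, for instance $F=N_U$ with $U$ closed and convex;*

(b) *$F$ is the limiting normal cone mapping of a closed semialgebraic set.*

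*In case* (a), *the conclusions of Theorem 7 also hold, for any $k$.*

*Proof.* In case (a), $(u,v)\mapsto u+v$ is a bi-Lipschitz map of the closed set $\Gamma$ onto $\mathbb R^n$ by Minty's theorem [14]. In case (b), $\Gamma$ is closed and semialgebraic, hence locally connected, and its dimension is at most $n$ by [9]. ∎

Consider now the problem

$$\text{minimize }\ \phi(\xi(T))+\int_0^TL(\xi,u)\,dt\quad\text{subject to}\quad\dot\xi=G(\xi,u),\ \ \xi(0)=\xi_0,\ \ u(t)\in U,$$

with $C^2$ data and a closed convex set $U$. With $\mathbf H=L+p^\top G$, its optimality system is

$$\dot\xi=D_p\mathbf H,\quad\dot p=-D_\xi\mathbf H,\quad\xi(0)=\xi_0,\quad p(T)=D\phi(\xi(T)),\quad D_u\mathbf H+N_U(u)\ni0.\tag{12}$$

**Corollary 15.** *At a solution of* (12) *with continuous control, the associated mapping is metrically regular in $C^1\times C$ if and only if it is strongly metrically regular in $W^{1,\infty}\times L^\infty$.*

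*Proof.* Apply Corollary 14(a) with $x=(\xi,p)$. ∎

Strong regularity of such systems was derived from coercivity in [5], and characterized for inequality control constraints in [6]. Corollary 15 requires neither optimality of the extremal nor a description of $U$ by smooth constraints. In particular, it does not need the cone reducibility assumed in the finite-dimensional theorem of [11].

## 5. Examples

In the first two examples $m=k=1$, $g=0$, $\psi=x(0)$, and $f$ does not depend on $x$.

**Example 5.1.** *In Theorem 12(i), $M_C$ cannot be replaced by $M_\infty$.* Take for $f+F$ the variational inequality over a convex subset of $\mathbb R^3$ constructed in [11, Section 5]. It is metrically regular but not strongly metrically regular. At the corresponding constant solution, $M_\infty$ is metrically regular, by measurable selection of nearest pointwise solutions. Since (P) fails, so do all three properties in Theorem 12.

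The mechanism is visible in the familiar angle-doubling map $h(u)=u^2/|u|$ on $\mathbb C=\mathbb R^2$, with $h(0)=0$. It is metrically regular, and it equals $f+F$ with $f=-2I$ and the maximal monotone mapping $F=h+2I$. For $T=1$, the real control $u(t)=\varepsilon(2t-1)$ solves $h(u)=|u|$. Replace the right side by $|u|+\delta$ with $\delta>0$. The only continuous solutions are $\pm(|u|+\delta)$, and both are at distance more than $2\varepsilon$ from $u$, however small $\delta$ is.

**Example 5.2.** *Neither the measure condition nor local connectedness can be dropped.* Let $n=d+1$, $F\equiv\{0\}$ and $f(u)=(u_1,\dots,u_d)$. Then $M_C$ is metrically regular but not strongly so. Here $\Gamma$ is a $(d+1)$-dimensional plane, so the exponent in (H) is sharp.

Next let $n=d=1$, $f(u)=u$, and $F\equiv\{0,1,\frac12,\frac13,\dots\}$. Then $\mathcal H^2(\Gamma)=0$. At the zero solution $M_C$ is metrically regular, since a perturbation of (2) can be added to $u$. It is not strongly metrically regular, since the solutions $u\equiv-1/i$ converge to $0$.

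In the last two examples $m=n=d=1$ and the reference solution is zero.

**Example 5.3.** *A drift can create regularity.* Let $f(x,u)=x$, and let $\Gamma$ be the tripod

$$\Gamma=\{(u,v):|u|=\max\{-v,0\}\}.$$

Then (H) holds and (P) fails. Take $g=0$ and $k=0$. Given continuous perturbations $e$ of (1) and $y$ of (2), put

$$z(t)=\int_0^te\,d\tau-T\|e\|_C-\|y\|_C,\qquad c=y-z\ge0.$$

For any path $(u,v)$, the function $\big(\operatorname{sign}(u)\max\{|u|-c,0\},\ v+c\big)$ is again a path. Together with the state increment $z$, it realizes the perturbation with a linear bound. Hence $M_C$ and $Q$ are metrically regular. So the manifold assumption is needed in Theorem 7, and without it (P) can fail when $k<m$.

**Example 5.4.** *Theorem 7 has no analogue in $L^\infty$, even for complementarity conditions.* Let $F=N_{[0,\infty)}$ and $f(x,u)=x-u$. Parametrize $\Gamma$ by $\sigma=u+v$, so that $f+v=x-|\sigma|$. A perturbation $y$ with $\|y\|_\infty=r$ is realized by adding $r$ to $x$ and increasing $|\sigma(t)|$ by $r-y(t)$, keeping the sign of $\sigma(t)$ and taking it positive at zeros. Thus $f+F$ is metrically regular from $W^{1,\infty}\times L^\infty$ to $L^\infty$. But (P) fails, because $f(0,\cdot)+F$ has range $(-\infty,0]$. By Theorem 7, the same mapping is not metrically regular from $C^1\times C$ to $C$.
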